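\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Universal Devices for Approximate Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every game with $n$ players, $m$ actions per player and payoffs in $[0,1]$ has an approximate correlated equilibrium of polylogarithmic support. The lottery that implements it is built from the payoffs. We ask whether the lottery, and what each player sees of it, can be fixed before the game is known. We construct a single correlation device with $O(\log n\log m\log(nm)/\varepsilon^4)$ states on which every such game has an $\varepsilon$-equilibrium in pure strategies. For small constant $\varepsilon$ and $m\ge n$, this size is optimal up to a factor of $O((\log\log m)^2)$. In particular, for $m=n$ the answer is $(\log n)^{3-o(1)}$ states, against $\Theta(\log^2 n)$ when the game is known.

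Good equilibria are far more expensive. Let $n\ge3$ and let $m$ exceed an absolute constant. A game-independent device that approximately attains the best correlated equilibrium welfare of every game, at a small constant accuracy, must have $2^{\Omega(nm)}$ states, even if the players may randomize privately. When the game is known, $O(m\log m+\log n)$ states suffice.
\end{abstract}

\section{Introduction}

In Aumann's formulation of correlated equilibrium~\cite{Au}, a state is drawn at random, each player receives a private signal about it, and each acts on her signal. The signals need not come from anyone who has studied the game. They may come from the weather, or from a piece of equipment installed long ago. In computational work the order is usually reversed: a mediator first reads the payoffs, and then designs a lottery whose signals are recommended actions.

With the second order of events, a very small lottery is enough. Babichenko, Barman and Peretz~\cite{BBP13,BBP17} proved that every $n$-player $m$-action game has an $\varepsilon$-correlated equilibrium that is uniform over $O(\log m\log(nm/\varepsilon)/\varepsilon^4)$ action profiles. Arieli and Babichenko~\cite{AB} showed that support size $\Omega(\log n)$ can be necessary with two actions per player. Soleymani et al.~\cite{SJFR} showed that $\Omega(\log^2m/\varepsilon^4)$ can be necessary with two players.\footnote{The first bound holds for $\varepsilon<1/4$. The second holds for large $m$ and $C\sqrt{\log m}\,m^{-1/8}\le\varepsilon\le c$, where $c,C>0$ are absolute constants.} For fixed $\varepsilon$, polylogarithmic support can also be attained efficiently, through swap-regret minimization~\cite{PR,DDFG}.

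These results count the outcomes of a lottery that has been made for one game. The pattern of who can tell which outcomes apart changes with the payoffs. So it is not clear whether simple equilibria need only a simple source of randomness, or also a well-informed designer. This leads to our question:
\begin{quote}
\emph{How many states must a correlation device have if it is chosen before the game?}
\end{quote}

Call a device \emph{universal} if every $n$-player $m$-action game has an $\varepsilon$-equilibrium in which each action is a deterministic function of the player's signal. The existence of approximate Nash equilibria on a grid~\cite{BBP17} gives one such device: an independent die with $O(\log(nm/\varepsilon)/\varepsilon^2)$ faces for every player. Its number of states is exponential in $n$, and we know of no smaller universal device in the literature.

We show that polylogarithmically many states suffice (Theorem~\ref{thm:upper}). Our bound is essentially that of~\cite{BBP13} multiplied by $\log n$. If the number of players is fixed, it matches the lower bound of~\cite{SJFR}, so not knowing the game costs only a constant factor. The same is true if the number of actions and $\varepsilon<1/4$ are fixed (Proposition~\ref{prop:few}). When both $n$ and $m$ grow, however, the extra logarithm cannot be removed. For $\varepsilon\le1/40$, every universal device has $\Omega(\log n\log^2m/(\log\log(nm))^2)$ states (Theorem~\ref{thm:lower}).

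The equilibria on our device have approximately Nash payoffs, whereas a main reason to correlate is to obtain better payoffs. At fixed accuracy, a mediator who knows the game can approximate the payoffs of any correlated equilibrium with $O(m\log m+\log n)$ states, by the sampling argument of~\cite{BBP13}. We show that for $n\ge3$, large $m$ and small constant $\varepsilon$, a mediator who does not know the game needs $2^{\Omega(nm)}$ states (Theorem~\ref{thm:eff}). This is far more than the number $m^n$ of action profiles. Against any smaller device there is a game in which a correlated equilibrium gives every player at least $0.99$, while no approximate equilibrium on the device gives any player more than $0.02$. Table~\ref{table:results} collects the bounds.

\begin{table}[h]
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Goal & Game known & Game unknown (this paper)\\
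\hline
Some pure equilibrium & $O(\log m\log(nm))$~\cite{BBP13} & $O(\log n\log m\log(nm))$\\
 & $\Omega(\log^2m+\log n)$~\cite{SJFR,AB} & $\Omega\left(\frac{\log n\log^2m}{(\log\log(nm))^2}\right)$\\[1ex]
\hline
Near-optimal welfare & $O(m\log m+\log n)$ & $2^{\Omega(nm)}$ for $n\ge3$, $m\ge m_0$\\
\hline
\end{tabular}
\caption{The number of states required in the worst case over $n$-player $m$-action games, for a sufficiently small constant $\varepsilon$. Here $m_0$ is an absolute constant.}
\label{table:results}
\end{center}
\end{table}

The closest precedent for Theorem~\ref{thm:upper} is the work of Aumann et al.~\cite{AKRRW}. They approximately purify mixed strategies when a player's signal remains atomless given an opponent's signal. We use a finite version of that condition. Game-independent mechanisms that reach all correlated equilibria have been studied when the players can send messages; see Forges~\cite{F} and, for mediated talk, Lehrer and Sorin~\cite{LS}. Our players send none. Gossner~\cite{G} characterized when one information structure can replace another in all games. Spectral obstructions to such replacements for two parties appear in the study of secure non-interactive reductions~\cite{SNIR,SNIS}. The proof of Theorem~\ref{thm:eff} is also spectral, but it relies on having at least three players.

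\section{Preliminaries}

An \emph{$n$-player $m$-action game} has players $[n]=\{1,\dots,n\}$, action sets $A_i=[m]$, and payoffs $u_i:A\to[0,1]$, where $A=\prod_iA_i$. Throughout, $n,m\ge2$ and $0<\varepsilon<1$. Games with fewer actions are included by duplicating actions. For a distribution $x$ over $A$, write $u_i(x)$ for the expected payoff. The distribution is an \emph{$\varepsilon$-correlated equilibrium} ($\varepsilon$-CE) if
\[
\E_{a\sim x}[u_i(f(a_i),a_{-i})]\le u_i(x)+\varepsilon
\]
for all $i$ and all $f:A_i\to A_i$. For $\varepsilon=0$ it is an \emph{exact} correlated equilibrium.

\begin{definition}
A \emph{device} consists of a finite set of states $\Omega$, a distribution $\mu$ on $\Omega$ with full support, and a partition $\Pi_i$ of $\Omega$ for each player $i$. The members of $\Pi_i$ are her \emph{cells}. The device is \emph{uniform} if $\mu$ is.
\end{definition}

A player observes the cell that contains the state. The state has no effect on payoffs. A \emph{pure strategy} of player $i$ is a map $s_i:\Omega\to A_i$ that is constant on each of her cells. A \emph{mixed strategy} is a lottery over pure strategies, independent of the state and of the other players' lotteries. A strategy profile is an \emph{$\varepsilon$-equilibrium on the device} if no player can raise her expected payoff by more than $\varepsilon$ by changing her strategy.

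\begin{definition}
A device is \emph{$(n,m,\varepsilon)$-universal} if every $n$-player $m$-action game has a pure $\varepsilon$-equilibrium on it.
\end{definition}

A pure $\varepsilon$-equilibrium on a device with $k$ states induces an $\varepsilon$-CE of support size at most $k$. Conversely, an $\varepsilon$-CE is a pure $\varepsilon$-equilibrium on the device whose states are the profiles in its support and whose signals are the recommendations. Hence support size is exactly the number of states required when the game is known. In particular, lower bounds on support size apply to universal devices.

\begin{remark}
Requiring pure strategies ensures that all randomness is counted, as it is in support size. With mixed strategies, Nash's theorem would make the one-state device universal. It also matters that a deviation may use the whole signal. If players had to deviate before seeing their signals, then a public lottery with $O(\log(nm)/\varepsilon^2)$ outcomes would serve every game, by the bound for coarse correlated equilibria in~\cite{BBP13}.
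\end{remark}

\section{Universal Devices}

\subsection{Existence}

\begin{theorem}\label{thm:upper}
For all $n,m,\varepsilon$ there is a uniform $(n,m,\varepsilon)$-universal device with at most
\[
\frac{2880\,\ln n\,\ln(2m)\,\ln(2nm)}{\varepsilon^4}
\]
states. Moreover, for every game and every Nash equilibrium $\sigma$ of it, some pure $\varepsilon$-equilibrium on this device gives each player $i$ a payoff within $\varepsilon$ of $u_i(\sigma)$.
\end{theorem}

As in~\cite{BBP13}, we sample from a Nash equilibrium. Here the states are fixed, and only the strategies are sampled. Given a device and a Nash equilibrium $\sigma$, draw an action from $\sigma_j$ for every player $j$ and every cell of $\Pi_j$, all independently. This defines a random pure profile $s$. For $C\in\Pi_i$ and $a\in A_i$, put
\begin{equation}\label{eq:YZ}
\begin{aligned}
Y^i_{C,a}&=\sum_{\omega\in C}\mu(\omega\mid C)\,u_i(a,s_{-i}(\omega))-u_i(a,\sigma_{-i}),\\
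Z_i&=\sum_{C\in\Pi_i}\mu(C)\max_a|Y^i_{C,a}|.
\end{aligned}
\end{equation}
Against $s_{-i}$, every strategy of player $i$ earns at most $u_i(\sigma)+Z_i$. The strategy $s_i$ uses only best replies to $\sigma_{-i}$, so it earns at least $u_i(\sigma)-Z_i$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\Pr(Z_i\ge\varepsilon/2)<1/n\qquad\text{for every }i.
\end{equation}

In a small device, a few signals can determine all the others, and a payoff may depend on all $n$ actions. Even so, a condition on pairs of players is enough. Say that a device is \emph{$\lambda$-spread} if $\mu(C'\mid C)\le\lambda$ whenever $C$ and $C'$ are cells of different players.

\begin{lemma}\label{lem:mgf}
On a $\lambda$-spread device, $\E\exp(\theta Y^i_{C,a})\le\exp(\lambda\theta^2/8)$ for every real $\theta$.
\end{lemma}

\begin{proof}
We use Finner's inequality~\cite{Fi}; for tail bounds of this kind see also~\cite{GLSS}. Let $f_\omega\ge0$ be functions of a finite family of independent random variables, and let $w_\omega>0$ be weights. Suppose that, for each variable, the functions that depend on it have total weight at most $1$. The inequality states that $\E\prod_\omega f_\omega^{w_\omega}\le\prod_\omega(\E f_\omega)^{w_\omega}$.

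Our variables are the actions drawn for the cells of the players other than $i$. For $\omega\in C$, take
\[
w_\omega=\mu(\omega\mid C)/\lambda,\qquad
f_\omega=\exp\bigl(\theta\lambda\,[u_i(a,s_{-i}(\omega))-u_i(a,\sigma_{-i})]\bigr).
\]
The action drawn for a cell $C'$ affects $f_\omega$ only if $\omega\in C'$. These functions have total weight $\mu(C'\mid C)/\lambda\le1$. For each fixed $\omega$, the profile $s_{-i}(\omega)$ has distribution $\sigma_{-i}$, so Hoeffding's lemma~\cite{H} gives $\E f_\omega\le\exp(\theta^2\lambda^2/8)$. The weights sum to $1/\lambda$, and the claim follows.
\end{proof}

We obtain spread devices from a standard code construction.

\begin{lemma}\label{lem:code}
Let $q$ be a prime and $h=\lceil3\ln n\rceil$. There are maps $p_1,\dots,p_n:[qh]\to\Z_q$ such that, for $i\ne j$, the difference $p_i-p_j$ takes each value at most $3h$ times.
\end{lemma}

\begin{proof}
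If $n\le q$, take $p_i(x)=ix\bmod q$. Each difference then takes each value exactly $h$ times. If $n>q$, choose the maps uniformly and independently. The number of times that a given difference takes a given value is binomial with mean $h$. By the Chernoff bound, it exceeds $3h$ with probability at most $(e^2/27)^h\le e^{-h}\le n^{-3}$. There are $\binom n2q<n^3$ such events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a prime $q$ between $12\ln(2m)/\varepsilon^2$ and $24\ln(2m)/\varepsilon^2$. Take $h$ and $p_1,\dots,p_n$ from Lemma~\ref{lem:code}, and let $T=\lfloor\ln n/\ln(2m)\rfloor+1$. The device draws
\[
(t,x,y)\in[T]\times[qh]\times\Z_q
\]
uniformly, and shows player $i$ the pair $(t,\,y-p_i(x))$. It has $Tq^2h$ states. Since $T\le\ln(2nm)/\ln(2m)$ and $h\le5\ln n$, this is within the stated bound.

Fix $t$. Each player has $q$ cells with this value of $t$, and each of them contains $qh$ states. Cells of different players share at most $3h$ states. So the device conditioned on $t$ is $\lambda$-spread with $\lambda=3/q$.

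Let $Z_{i,t}$ be the average of $\max_a|Y^i_{C,a}|$ over these $q$ cells of player $i$. By convexity and Lemma~\ref{lem:mgf}, for $\theta>0$,
\[
\E e^{\theta Z_{i,t}}\le\frac1q\sum_C\sum_a\E\left[e^{\theta Y^i_{C,a}}+e^{-\theta Y^i_{C,a}}\right]\le2m\,e^{\lambda\theta^2/8}.
\]
The variables $Z_{i,1},\dots,Z_{i,T}$ depend on disjoint sets of draws, and their average is $Z_i$. Markov's inequality with $\theta=2\varepsilon/\lambda$ gives
\[
\Pr(Z_i\ge\varepsilon/2)\le\left(2m\,e^{-\varepsilon^2/(2\lambda)}\right)^T=\left(2m\,e^{-q\varepsilon^2/6}\right)^T\le(2m)^{-T}<\frac1n .
\]
This is (\ref{eq:goal}).
\end{proof}

For fixed $m$ and $\varepsilon$, Theorem~\ref{thm:upper} gives $O(\log^2n)$ states. A variant of the device removes one logarithm and meets the lower bound of~\cite{AB}. Its analysis is in Appendix~\ref{app:few}.

\begin{proposition}\label{prop:few}
The conclusions of Theorem~\ref{thm:upper} also hold for a uniform device with $O(m^3\log n/\varepsilon^6)$ states.
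\end{proposition}

\subsection{Tightness}

The next bound applies to all devices, uniform or not. It makes no assumption that the equilibria resemble Nash equilibria.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n,m\ge2$, every $(n,m,1/40)$-universal device has at least
\[
c\,\frac{\ln n\,\ln^2m}{(\ln\ln(nm))^2}
\]
states.
\end{theorem}

Fix such a device, let $k$ be its number of states, and set $\varepsilon=1/40$. We test the device with two games. The first is a hide-and-seek game in the style of Alth\"ofer~\cite{A}. It shows that most of the probability lies in cells of probability $O(1/\log m)$.

\begin{lemma}\label{lem:big}
Suppose that $b=\lfloor(\log_2m)/10\rfloor$ is at least $1$. Then, for every player $i$, her cells of probability at least $1/b$ have total probability at most $0.15$.
\end{lemma}

\begin{proof}
Let player $i$ choose a point of $[10b]$, and let another player choose a $b$-element subset of $[10b]$. Each has at most $2^{10b}\le m$ actions. If the subset contains the point, the seeker gets $1$ and player $i$ gets $0$. Otherwise these payoffs are reversed. All other players get $0$.

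Take a pure $\varepsilon$-equilibrium, and let $\pi$ be the probability that the seeker wins. Some fixed point lies in the seeker's subset with probability at most $1/10$, so $\pi\le1/10+\varepsilon$. Player $i$ has at most $b$ cells of probability at least $1/b$, so one fixed subset contains the points that she uses on all of them. Their total probability is therefore at most $\pi+\varepsilon\le0.15$.
\end{proof}

If $k$ is small, then cells of small probability contain few states of non-negligible probability. With many players, much of a typical cell is then covered by a few cells of other players. This counting step adapts the ``own subset'' argument for cover-free families~\cite{EFF}. The second game turns such a cover into a profitable deviation.

\begin{lemma}\label{lem:catch}
Let $b\ge1$ be as in Lemma~\ref{lem:big}. If $r$ and $L$ are positive integers with $k^{r-1}\le n/2$ and $k(20k)^{L+1}\le m$, then $k>bLr/20$.
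\end{lemma}

\begin{proof}
Suppose that $k\le bLr/20$.

\emph{Blocks.} Let $W_i$ be the set of states that have probability at least $1/(20k)$ and lie in a cell of $\Pi_i$ of probability less than $1/b$. By Lemma~\ref{lem:big}, $\mu(W_i)\ge0.8$. For each $C\in\Pi_i$ we have $|C\cap W_i|\le20k/b\le Lr$. Partition $C\cap W_i$ into at most $L$ nonempty sets of size at most $r$, and call these sets \emph{blocks} of player $i$. The blocks of one player are disjoint.

A set $B\subseteq\Omega$ is \emph{shared} if it is a block of at least two players. A state belongs to at most $k^{r-1}$ sets of size at most $r$. So the probabilities of all the unshared blocks sum to at most $k^{r-1}\le n/2$. Writing $\mathcal B_i$ for the family of shared blocks of player $i$, we get
\begin{equation}\label{eq:shared}
\sum_i\sum_{B\in\mathcal B_i}\mu(B)\ge0.8n-0.5n=0.3n.
\end{equation}
For every shared $B$, arrange the players who have $B$ as a block in a cycle. Let $\tau(i,B)\ne i$ be the successor of $i$ in that cycle.

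\emph{The game.} An action of player $i$ consists of a hiding place in $[20k]$, a cell $C\in\Pi_i$, and a guess in $[20k]$ for each $B\in\mathcal B_i$ contained in $C$. The named cell need not be the one she observes. There are at most $k(20k)^{L+1}\le m$ actions.

Her guess for $B$ is aimed at player $\tau(i,B)$. She \emph{catches} that player if the guess equals that player's hiding place. Let $H_i$ be the indicator that player $i$ is caught. Let $G_i$ be the indicator that some player is caught by $i$ and by nobody else. The payoff is
\[
u_i=(1+G_i-H_i)/2.
\]
At every action profile, $\sum_iG_i\le\sum_iH_i$.

\emph{Two deviations.} Take a pure $\varepsilon$-equilibrium, and regard $G_i$ and $H_i$ as functions of the state. First let player $i$ change only her hiding place. This does not affect $G_i$. In any state at most $k$ guesses are aimed at her, since there is at most one for each of her blocks. So some constant hiding place is guessed with probability at most $1/20$. Hence
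\begin{equation}\label{eq:hide}
\E H_i\le1/20+2\varepsilon=0.1 .
\end{equation}

Next let her keep her hiding place and name the cell $C$ that she observes. A block $B\in\mathcal B_i$ in $C$ also lies within one cell of player $\tau(i,B)$. That player therefore uses a single hiding place throughout $B$, and we let player $i$ guess it. This deviation does not affect $H_i$. In every state $\omega\in B$, player $i$ now catches $\tau(i,B)$. She is the only one to do so if $H_{\tau(i,B)}(\omega)=0$ in the original profile. Hence
\[
\E G_i+2\varepsilon\ge\sum_{B\in\mathcal B_i}\sum_{\omega\in B}\mu(\omega)\bigl(1-H_{\tau(i,B)}(\omega)\bigr).
\]

Sum this over $i$. The map $(i,B)\mapsto(\tau(i,B),B)$ permutes the pairs with $B\in\mathcal B_i$, and each player's blocks are disjoint. So the subtracted terms add up to at most $\sum_j\E H_j$. Using $\sum_iG_i\le\sum_iH_i$ and (\ref{eq:hide}), we obtain
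\[
\sum_i\sum_{B\in\mathcal B_i}\mu(B)\le2\varepsilon n+2\sum_j\E H_j\le0.25n .
\]
This contradicts (\ref{eq:shared}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Matching pennies shows that $k\ge2$. We claim that
\begin{equation}\label{eq:klog}
k\ln^2(20k)\ge c'\ln n\ln^2m
\end{equation}
for an absolute constant $c'>0$.

Suppose first that $m<(20k)^3$. By~\cite[Theorem 4]{AB}, with dummy players added if necessary, there is an $n$-player two-action game in which every $(1/40)$-CE has support size $\Omega(\log n)$. Thus $k=\Omega(\log n)$, and (\ref{eq:klog}) follows because $\ln m<3\ln(20k)$.

Now suppose that $m\ge(20k)^3$. Then $b\ge1$, and so $b\ge(\ln m)/20$. Take
\[
L=\left\lfloor\frac{\ln m}{3\ln(20k)}\right\rfloor\ge\frac{\ln m}{6\ln(20k)},
\]
so that $k(20k)^{L+1}\le(20k)^{3L}\le m$. Let $r\ge1$ be the largest integer with $k^{r-1}\le n/2$. Then $k^{2r}\ge2k^r>n$, so $r>\ln n/(2\ln k)$. Lemma~\ref{lem:catch} gives (\ref{eq:klog}) with $c'=1/4800$.

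If $k\ge\ln^3(nm)$, the theorem is immediate. Otherwise $\ln(20k)=O(\ln\ln(nm))$, and it follows from (\ref{eq:klog}).
\end{proof}

\section{Efficient Correlated Equilibria}

We now require more of the device. In every game, it should support approximately the payoffs of any given correlated equilibrium, or at least approximately the largest total payoff of a correlated equilibrium.

\subsection{Existence}

A finite device with the stronger property is obtained by running all small lotteries at once.

\begin{proposition}\label{prop:all}
Let $\ell=\lceil2\ln(4nm^m)/\varepsilon^2\rceil$. There is a uniform device with $\ell^{\,m^{n\ell}}$ states with the following property. For every $n$-player $m$-action game and every exact correlated equilibrium $x$ of it, some pure $\varepsilon$-equilibrium on the device gives each player $i$ a payoff within $\varepsilon$ of $u_i(x)$.
\end{proposition}

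\begin{proof}
Following~\cite{BBP13}, draw $\ell$ independent profiles from $x$ and consider their empirical distribution. By Hoeffding's inequality, each of the $nm^m$ constraints defining an $\varepsilon$-CE fails with probability at most $e^{-\ell\varepsilon^2/2}$. Each payoff moves by more than $\varepsilon$ with probability at most $2e^{-2\ell\varepsilon^2}$. These probabilities sum to at most $3/4$. So the uniform distribution on some list of $\ell$ profiles is an $\varepsilon$-CE with the required payoffs.

For each of the $m^{n\ell}$ lists, the device independently draws a position in the list, and shows each player her own coordinate of the profile in that position. The players follow the signals from the appropriate list. The remaining signals are independent of these, so they cannot help a deviator.
\end{proof}

The first paragraph of the proof also gives the bound $O(m\log m+\log n)$ in Table~\ref{table:results}.

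\subsection{Lower Bound}

\begin{theorem}\label{thm:eff}
There are absolute constants $c,\varepsilon>0$ and $m_0$ with the following property. Let $n\ge3$ and $m\ge m_0$. For every device with at most $e^{cnm}$ states, there is an $n$-player $m$-action game in which
\begin{enumerate}
\item[(i)] some exact correlated equilibrium, uniform on at most $m$ profiles, gives every player at least $0.99$;
\item[(ii)] every $\varepsilon$-equilibrium on the device, pure or mixed, gives every player at most $0.02$.
\end{enumerate}
\end{theorem}

In the game, the players must meet at a point. Each player has to know a pair of points that contains the meeting point, and must not know which of the two it is. We show that this combination of knowledge and ignorance forces a certain matrix to have norm close to $1$. For a small device and random pairs, its norm is bounded away from $1$.

A \emph{signed matching} of order $K$ is a symmetric $K\times K$ matrix with zero diagonal that has exactly one nonzero entry, $1$ or $-1$, in each row. Its nonzero entries form a perfect matching of $[K]$. Matrix norms are operator norms. The following lemma is proved in Appendix~\ref{app:matrix}.

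\begin{lemma}\label{lem:matrix}
There are absolute constants $\delta\in(0,1)$ and $K_0$ with the following property. Let $n\ge3$, and let $K\ge K_0$ be even. Let $R_1,\dots,R_n$ be real symmetric $d\times d$ matrices of norm at most $1$, where $2Kd<e^{\delta nK}$. Then there are signed matchings $S_1,\dots,S_n$ of order $K$, with no edge common to all $n$ underlying matchings, such that
\[
\Bigl\|\frac1n\sum_iR_i\otimes S_i\Bigr\|\le1-\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Set $c=\delta/8$, and let $K$ be the largest even integer with $3K+1\le m$. If $m_0$ is large enough, then $K\ge\max\{K_0,m/4\}$ and $2K(n+2)<e^{\delta nK/2}$ for all $n\ge3$. A device with $k\le e^{cnm}$ states therefore satisfies $2K(n+2)k<e^{\delta nK}$.

\medskip\noindent\emph{Step 1: choosing the matchings.}
Let $P_i$ be conditional expectation given $\Pi_i$. It is an orthogonal projection on the $k$-dimensional space $L^2(\mu)$. For $J\subseteq[n]$, put $P_i^J=P_i$ if $J\subseteq\{i\}$, and $P_i^J=0$ otherwise. Every tuple $(P^J_1,\dots,P^J_n)$ already occurs for one of the $n+2$ sets $\emptyset,\{1\},\dots,\{n\},[n]$. Let $R_i$ be the direct sum of the operators $2P_i^J-I$ over these sets. Lemma~\ref{lem:matrix}, with $d=(n+2)k$, gives signed matchings such that
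\begin{equation}\label{eq:normJ}
\Bigl\|\frac1n\sum_i(2P^J_i-I)\otimes S_i\Bigr\|\le1-\delta\qquad\text{for every }J\subseteq[n].
\end{equation}
The nonempty sets $J$ will account for private randomization.

\medskip\noindent\emph{Step 2: the game.}
The \emph{points} are the $2K$ vectors $\pm e_1,\dots,\pm e_K$ in $\R^K$. The matrix $S_i$ splits them into $K$ \emph{pairs} $\{z,S_iz\}$ of orthogonal vectors. Player $i$ either stays out, or enters and names one of her pairs. If she enters, she may also bet on one of the two points of the named pair. This makes $3K+1$ actions.

The players \emph{meet at $z$} if all of them enter and all the named pairs contain $z$. There is at most one such $z$, because the matchings have no common edge. Let $\Lambda=4/\delta$, and define auxiliary payoffs $v_i$ as follows.
\begin{itemize}
\item If player $i$ stays out, then $v_i=0$.
\item If the players meet at $z$ and no player other than $i$ bets, then $v_i=1$ if she does not bet, $v_i=2$ if she bets on $z$, and $v_i=0$ if she bets on $S_iz$.
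\item In all other cases, $v_i=-\Lambda$.
\end{itemize}
The actual payoffs are
\[
u_i=0.99\cdot\frac{|\{j\ne i:\ j\text{ enters}\}|}{n-1}+0.01\cdot\frac{v_i+\Lambda}{\Lambda+2}\ \in[0,1].
\]
The first term does not depend on the action of player $i$. So an $\varepsilon$-equilibrium for $u$ is a $\rho$-equilibrium for $v$, where $\rho=100(\Lambda+2)\varepsilon$. We choose $\varepsilon$ so that $\rho=\delta/600$.

To prove (i), draw a point $z$ uniformly. Tell each player to name her pair containing $z$ and not to bet. Then $v_i=1$ and $u_i\ge0.99$. Given her recommendation $\{z,S_iz\}$, player $i$ finds the two points equally likely. No action without a bet pays more than $1$. An action with a bet pays $2$ if the bet wins and at most $0$ otherwise. If a bet on $z'$ won in both cases, then for every $j\ne i$ the pairs of $j$ through $z$ and through $S_iz$ would both contain $z'$. These pairs would then coincide, giving $S_jz=S_iz$ for all $j$, which is excluded. So no deviation pays more than $1$ in expectation.

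\medskip\noindent\emph{Step 3: private randomization.}
Fix a mixed $\varepsilon$-equilibrium on the device. Adjoin to the state the independent outcomes $\xi_1,\dots,\xi_n$ of the players' lotteries, and let player $i$ observe her cell and $\xi_i$. The profile becomes a pure $\rho$-equilibrium for $v$ on this extended device. Let $P_i'$ be conditional expectation given player $i$'s information in the extended device.

For each $j$, choose an orthonormal basis of the functions of $\xi_j$ that contains the constant $1$. Let $\chi$ be a product of basis functions, one for each player, and let $J$ be the set of players whose factor is not $1$. For $\psi\in L^2(\mu)$, independence gives $P'_i(\psi\chi)=(P_i^J\psi)\chi$. The subspaces $L^2(\mu)\chi$ form an orthogonal decomposition of the functions on the extended device. So (\ref{eq:normJ}) implies
\begin{equation}\label{eq:norm}
\Bigl\|\frac1n\sum_i(2P'_i-I)\otimes S_i\Bigr\|\le1-\delta .
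\end{equation}

\medskip\noindent\emph{Step 4: failures are rare.}
Call a profile a \emph{success} if the players meet and nobody bets. Let $p$ be the probability of success. Let $f_i$ be the probability that player $i$ enters and the profile is not a success, and put $f=\frac1n\sum_if_i$.

At an unsuccessful profile with $r$ entrants, $\sum_iv_i\le-\Lambda r/2$. Indeed, either every entrant gets $-\Lambda$, or all $n$ players meet and exactly one bets. In the latter case the sum is at most $2-(n-1)\Lambda\le-\Lambda n/2$. Staying out guarantees $0$, so $\E v_i\ge-\rho$ for every $i$. Averaging over the players gives $-\rho\le p-\Lambda f/2$, that is,
\begin{equation}\label{eq:fail}
f\le\delta(p+\rho)/2 .
\end{equation}

\medskip\noindent\emph{Step 5: successes are rare.}
Let $F$ be the $\R^K$-valued random variable that equals the meeting point at a success and $0$ otherwise. With the inner product $\langle F,F'\rangle=\E[F\cdot F']$, we have $\|F\|^2=p$. On such random variables, $P_i'$ acts coordinatewise and $S_i$ acts on the values. The two actions commute.

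Fix $i$, and let $F^\pm=(F\pm S_iF)/2$ be the components of $F$ in the two eigenspaces of $S_i$. Then
\begin{align}
\bigl\langle F,((2P_i'-I)\otimes S_i)F\bigr\rangle
&=\langle F^+,(2P_i'-I)F^+\rangle-\langle F^-,(2P_i'-I)F^-\rangle\notag\\
&=p-2\|F^+-P_i'F^+\|^2-2\|P_i'F^-\|^2.\label{eq:split}
\end{align}

The first error term is small because player $i$ knows her pair. Let $\Psi$ be the midpoint of her named pair if she enters, and $0$ otherwise. This is a function of her information. It differs from $F^+$ only when she enters without success, and a midpoint has squared length $1/2$. Hence
\[
\|F^+-P_i'F^+\|^2\le\|F^+-\Psi\|^2=f_i/2 .
\]

The second error term is small because she gains little by betting. Consider a cell of hers in the extended device on which she names $\{z,z'\}$ without a bet. On this cell, let $\beta$ be the conditional probability of success at $z$ minus that of success at $z'$. Then $P_i'F^-=\beta(z-z')/2$ there. On all her other cells $P_i'F^-=0$, and we set $\beta=0$. Adding a bet on the likelier point raises her conditional expectation of $v_i$ by exactly $|\beta|$. She can do this on all the cells of the first kind at once, so $\E|\beta|\le\rho$. Hence
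\[
\|P_i'F^-\|^2=\E[\beta^2]/2\le\rho/2 .
\]

Now average (\ref{eq:split}) over $i$ and apply (\ref{eq:norm}). We get $(1-\delta)p\ge p-f-\rho$, so $\delta p\le f+\rho$. Together with (\ref{eq:fail}), this gives $p\le3\rho/\delta$ and $f\le2\rho$. The expected fraction of players who enter is therefore $p+f\le4\rho/\delta$, since we may assume $\delta\le1/2$. For every player,
\[
\E u_i\le\frac n{n-1}(p+f)+0.01\le\frac{6\rho}\delta+0.01=0.02 .\qedhere
\]
\end{proof}

\begin{remark}
The bound also applies to the amount of randomness. Suppose that $\mu$ has Shannon entropy at most $c\varepsilon nm/4$, in natural units. There are at most $e^{cnm}$ states of probability at least $e^{-cnm}$. By Markov's inequality, their total probability is at least $1-\varepsilon/4$. Conditioning on them changes every expected payoff by at most $\varepsilon/4$. Apply Theorem~\ref{thm:eff} to the conditioned device. In the resulting game, every $(\varepsilon/2)$-equilibrium on the original device gives every player at most $0.03$. Thus a mediator who does not know the game needs $\Omega(nm)$ bits of entropy, although the equilibrium in (i) has entropy at most $\log_2m$ bits.
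\end{remark}

\section{Discussion}

Knowing the game is worth little to a mediator who only wants some equilibrium, and a great deal to one who wants a good equilibrium. Several quantitative questions remain. In all of them, $\varepsilon$ is a small constant.

For $m\ge n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of $O((\log\log m)^2)$. For fixed $m$, the order is $\log n$. Between these ranges the gap is larger.

\medskip\noindent\textbf{Open Question 1:} Is there a universal device with $O(\log n\log^2m)$ states for all $n$ and $m$?
\medskip

For efficient equilibria, our lower bound is exponential and our upper bound is doubly exponential.

\medskip\noindent\textbf{Open Question 2:} Can the device of Proposition~\ref{prop:all} be replaced by one with $2^{\mathrm{poly}(n,m)}$ states?
\medskip

Finally, Lemma~\ref{lem:matrix} uses the fact that three perfect matchings can form an expander. Two matchings form only cycles, so Theorem~\ref{thm:eff} says nothing about two players.

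\medskip\noindent\textbf{Open Question 3:} Is there a two-player device with $\mathrm{poly}(m)$ states that approximately attains the best correlated equilibrium welfare of every $m$-action game?

\appendix

\section{Games with Few Actions}\label{app:few}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Choose a prime $q$ between $16m/\varepsilon^2$ and $32m/\varepsilon^2$, and take $h$ and $p_1,\dots,p_n$ from Lemma~\ref{lem:code}. The device draws $(t,x,y)\in[qh]\times\Z_q^2$ uniformly, and shows player $i$ the pair $(t,\,y-p_i(t)x)$. It has $q^3h=O(m^3\log n/\varepsilon^6)$ states. Sample the profile $s$ as before. We verify (\ref{eq:goal}).

Fix a player $i$. Choose a cell $C\in\Pi_i$ uniformly, and then two states $\omega,\omega'\in C$ uniformly and independently. Let $N$ be the set of players $j\ne i$ who receive the same signal at $\omega$ and $\omega'$. We have $j\in N$ only if $\omega=\omega'$ or $p_j(t)=p_i(t)$. So $\Pr(j\in N)\le4/q$ for each $j\ne i$.

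Fix an action $a$, and let $g=u_i(a,\cdot)$. Write $g=\sum_Jg_J$ for its Efron--Stein decomposition~\cite{ES} under $\sigma_{-i}$. Here $g_J$ depends only on the coordinates in $J$, and averaging over any one of them gives $0$. For fixed $\omega$ and $\omega'$, the profiles $s_{-i}(\omega)$ and $s_{-i}(\omega')$ share their coordinates in $N$ and are otherwise independent. Therefore
\[
\operatorname{Cov}\bigl(g(s_{-i}(\omega)),g(s_{-i}(\omega'))\bigr)=\sum_{\emptyset\ne J\subseteq N}\E[g_J^2].
\]
Each nonempty $J$ is contained in $N$ with probability at most $4/q$. Averaging over $C,\omega,\omega'$ gives
\[
\sum_{C\in\Pi_i}\mu(C)\,\E\bigl[(Y^i_{C,a})^2\bigr]\le\frac4q\operatorname{Var}(g)\le\frac1q .
\]
Summing over $a$ and applying the Cauchy--Schwarz inequality to (\ref{eq:YZ}), we get $\E Z_i\le\sqrt{m/q}\le\varepsilon/4$.

Finally, $Z_i$ is an average of $qh$ independent variables in $[0,1]$, one for each $t$. By Hoeffding's inequality,
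\[
\Pr(Z_i\ge\varepsilon/2)\le e^{-qh\varepsilon^2/8}\le e^{-2mh}<1/n .\qedhere
\]
\end{proof}

\section{Random Signed Matchings}\label{app:matrix}

We put random signs on the edges of an expander, as in the lifts of Bilu and Linial~\cite{BL}. Trace moments are then compared with those for scalar coefficients. This follows the method used for Gaussian matrices by Haagerup and Thorbj{\o}rnsen~\cite{HT} and Pisier~\cite{Pi}.

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
We take $\delta=10^{-7}$, and identify a matching with its adjacency matrix.

\emph{The matchings.} Friedman's theorem~\cite{Fr} shows that the sum of three independent uniform perfect matchings of $[K]$ has second largest eigenvalue at most $2\sqrt2+o(1)$, with probability tending to $1$. So for every large even $K$ there are perfect matchings $M_1,M_2,M_3$ whose average has second largest eigenvalue at most $0.95$. Their union is connected, so no edge belongs to all three.

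Repeat them cyclically to obtain $M_1,\dots,M_n$, and let $M=\frac1n\sum_iM_i$. Each of the three occurs at least $n/5$ times, and each $I-M_i$ is positive semidefinite. Hence
\begin{equation}\label{eq:gap}
\langle w,(I-M)w\rangle\ge0.03\,\|w\|^2\qquad\text{for all }w\perp\mathbf 1 .
\end{equation}
Obtain $S_i$ by giving each edge of $M_i$ a uniform random sign. All $nK/2$ signs are independent. Let $S=\frac1n\sum_iS_i$, so that $\|S\|\le1$.

\emph{Scalar coefficients.} We first show that
\begin{equation}\label{eq:scalar}
\Pr(\|S\|>1-2\delta)\le e^{-nK/125}.
\end{equation}
Suppose that $|\langle x,Sx\rangle|>1-2\delta$ for a unit vector $x$. Let $|x|$ be its vector of absolute values, so that $\langle|x|,M|x|\rangle>1-2\delta$. Write $|x|=\alpha\mathbf1/\sqrt K+w$, with $w\perp\mathbf1$ and $0\le\alpha\le1$. By (\ref{eq:gap}), $\|w\|^2\le2\delta/0.03$. Let $y\in\{\pm1/\sqrt K\}^K$ agree in sign with $x$. Then
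\[
\|x-y\|^2=2-2\alpha\le2\|w\|^2\le4\delta/0.03<0.004^2 .
\]
It follows that $|\langle y,Sy\rangle|\ge1-2\delta-2\|x-y\|>0.98$.

For a fixed $y$, the quantity $\langle y,Sy\rangle$ is an average of $nK/2$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $0.98$ with probability at most $2e^{-0.24nK}$. Up to a global sign, there are $2^{K-1}$ choices of $y$. Since $n\ge3$ and $0.24-(\ln2)/3>1/125$, the union bound gives (\ref{eq:scalar}).

\emph{Matrix coefficients.} Let $X=\frac1n\sum_iR_i\otimes S_i$, and let $\ell=nK$, which is even. Expanding the power gives
\[
\E\tr X^\ell=n^{-\ell}\sum_{i_1,\dots,i_\ell}\tr(R_{i_1}\cdots R_{i_\ell})\;\E\tr(S_{i_1}\cdots S_{i_\ell}).
\]
The first trace in each term is at most $d$. The second is a sum of monomials in the signs. Each monomial has expectation $0$ or $1$, so the expected trace is nonnegative. Therefore, by (\ref{eq:scalar}) and $e^{-1/125}\le1-2\delta$,
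\[
\E\tr X^\ell\le d\,\E\tr S^\ell\le dK\left((1-2\delta)^\ell+e^{-\ell/125}\right)\le2dK(1-2\delta)^\ell .
\]
Since $X$ is symmetric, $\|X\|^\ell\le\tr X^\ell$. Markov's inequality now gives
\[
\Pr(\|X\|>1-\delta)\le2dK\left(\frac{1-2\delta}{1-\delta}\right)^{\ell}\le2dK\,e^{-\delta nK}<1 .
\]
So some choice of signs has the required property.
\end{proof}

\end{document}
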